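# Online Ad Allocation with Many Budgets against a Smooth Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A display ad is usually charged to several budgets at once, and each of them should be spent evenly over time. Bhalgat, Feldman and Mirrokni gave a $(1-1/e)$-competitive algorithm for one large, paced capacity per advertiser. We study arbitrary overlapping budgets, that is, general online packing with free disposal and adversarial arrivals. Our benchmark is the best offline allocation that is itself smooth on every time window. The online algorithm has the same delivery rates, but $K$ times the tolerance for bursts.

Suppose that an assignment charges at most $d\ge2$ budgets and that individual charges are small. We show that the optimal competitive ratio is $1/(1+\Theta(\frac{\log d}{K}))$ for all $d$ and all $K\ge1$. As $d\to\infty$ with $\ln K\le d^{o(1)}$, it equals

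$$\frac{1-e^{-\eta}}{\eta},\qquad \eta=(1+o(1))\,\frac{\ln d}{K}.$$

The algorithm is deterministic and needs no bound on the range of the weights. The lower bounds hold for randomized algorithms.

**Keywords:** Ad Allocation, Online Packing, Smooth Delivery, Free Disposal

## 1. INTRODUCTION

An advertising contract rarely consists of a single number. A retailer may limit its total impressions, its spending, and its impressions in each region, age group and hour of the day. One impression then counts against many limits, and these limits cross each other. The retailer also expects each limit to be used at a steady pace throughout the campaign.

Bhalgat, Feldman and Mirrokni [2] modeled pacing by a *delivery curve*, which caps the number of impressions that an advertiser receives up to each point in time. They obtained the ratio $1-1/e$ under free disposal, when the curve grows in large steps. Their work leaves two issues. First, it allows only one curve per advertiser. Second, its offline benchmark may save all of its capacity and spend it on the last day, which is the behavior that smooth delivery is meant to exclude. Against that benchmark the problem contains the unpaced one. Hence $1-1/e$ cannot be improved, and with $d$ crossing budgets the ratio falls to $O(1/\log d)$ [10, 15].

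We ask how close an ad server can come to the best allocation that is actually smooth, when it must pace any number of budgets.

**Our Results and Techniques.** In the simplest version of our model, every budget has a daily allowance. The benchmark respects it on every day, while the algorithm may run up to $K-1$ days ahead of schedule. This head start does not grow with the length of the campaign. The general model allows a different, arbitrary curve for each budget. Let $d\ge2$ bound the number of budgets charged by one assignment. Under free disposal we prove the following.

- For small charges, the optimal competitive ratio is $1/(1+\Theta(\frac{\log d}{K}))$ for all $d$ and $K$.
- For small charges and $d\to\infty$ with $\ln K\le d^{o(1)}$, the optimal ratio is $(1-e^{-\eta})/\eta$ with $\eta=(1+o(1))(\ln d)/K$. It therefore tends to $0$ when $K\ll\ln d$, to $1-1/e$ when $K\sim\ln d$, and to $1$ when $K\gg\ln d$.
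- When $K\ge 8\ln(1+14d)$, the ratio $1-O(\frac{\log d}{K})$ is attainable with no assumption on the charges.

The guarantees do not depend on the length of the campaign, the total number of budgets, or the range of the weights. The algorithm can also keep its over-delivery, measured by weight, below any prescribed fraction of what it assigns.

With one capacity per advertiser, the algorithms of [2, 7] sort impressions by weight and use an exponential average as the price. With crossing budgets, discarding an impression for the sake of one budget destroys its value for all of them. We order impressions by *arrival* instead. An impression's coefficient in the price grows exponentially with the amount by which the budget has run ahead of schedule since it arrived. The impression leaves the price when the schedule catches up, and it is discarded when the lead becomes too large. One potential function then pays for both the dual variables and the discarded impressions.

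For the lower bounds, we tie the weights to a martingale of prices, so that all options look equally good on arrival. The main difficulty is that free disposal lets the algorithm choose what to keep after it has seen the final prices. We remove this advantage by a concentration argument. A change of measure then shows how long $d$ budgets can sustain the process, and this gives the sharp constant.

**Related Work.** The ratio $1-1/e$ is known for AdWords with small bids [12] and for Display Ads with large capacities [7]. Fractionally, it extends to polymatroids [8] and to concave objectives with diminishing returns [14]. Crossing budgets violate diminishing returns.

For general packing, exponential prices go back to Awerbuch, Azar and Plotkin [1]. The idea of seeding a multiplicative update with an additive term appears in Buchbinder and Naor [5]. Their guarantees depend on the range of the coefficients. Kell and Panigrahi [10] obtain a tight logarithmic bound for AdWords with overlapping budgets. Tröbst and Udwani [15] show that $(1\pm o(1))/\ln d$ is optimal for fractional hypergraph matching with free disposal. This agrees with our formula at $K=1$.

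Paced benchmarks have been studied by Neely [13] in network control and by Braverman et al. [3, 4] in online learning. These results give additive guarantees for bounded rewards. The lower bound in [3] uses a random walk of rewards for one resource, an idea that also underlies Section 4. Kang and Udwani [9] beat $1-1/e$ for AdWords, with one budget per advertiser, by letting the algorithm shift spending between days. Near-optimal ratios for general packing are also known when arrivals are in random order [11]. We make no stochastic assumption.

**Organization.** Section 2 defines the model and states the main theorem. Section 3 gives the algorithm and its analysis. Section 4 proves the matching lower bounds.

## 2. PRELIMINARIES

There is a finite set of *budgets*. Impressions arrive one at a time over $t$ intervals. Impression $j$ comes with a finite set of *options*. Option $o$ has a weight $w(j,o)\ge0$ and a *size* $a(j,o,r)\ge0$ on each budget $r$, and at most $d$ of its sizes are positive. The algorithm must immediately choose at most one option. In the main application an option is an advertiser, and it charges that advertiser's budgets. Shared budgets are allowed as well.

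Budget $r$ has a delivery curve $N(r,1)\le\dots\le N(r,t)$, where $N(r,k)$ is revealed at the start of interval $k$. An allocation is *feasible* if, for all $r$ and $k$, it uses at most $N(r,k)$ of budget $r$ in the first $k$ intervals. Under free disposal, the algorithm's value ALG is the largest weight of a feasible subset of its assignments.

We call an allocation **$b$-smooth** if, for all $r$ and all $k\le l$, its use of budget $r$ in intervals $k,\dots,l$ is at most

$$b+N(r,l)-N(r,k).$$

This is the token bucket condition from networking [6]. Our benchmark OPT is the largest weight of a $1$-smooth allocation. The constant $1$ only fixes the unit in which each budget is measured. The instance has **head start** $K\ge1$ if $N(r,1)\ge K$ for every $r$. In that case every $K$-smooth allocation is feasible.

In the *linear model*, $N(r,k)=K+k-1$. Here an allocation is $1$-smooth exactly when it uses at most one unit of each budget in each interval. If $t=K=1$, then OPT is the ordinary offline optimum.

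Let $\rho(d,K)$ be the supremum of all $\rho$ with the following property. For some $s>0$, some randomized online algorithm achieves $\mathbb E[\mathrm{ALG}]\ge\rho\cdot\mathrm{OPT}$ on all instances with parameters $d,K$ and sizes at most $s$.

**THEOREM 2.1.**

*(a) For all $d\ge2$ and $K\ge1$, we have $1/\rho(d,K)=1+\Theta\big(\frac{\ln d}{K}\big)$, with absolute constants.*

*(b) If $d\to\infty$ and $K=K(d)\ge1$ satisfies $\ln K\le d^{o(1)}$, then $\rho(d,K)=(1-e^{-\eta})/\eta$ for some $\eta=(1+o(1))\frac{\ln d}{K}$.*

*The guarantees are achieved by a deterministic algorithm whose retained allocation is $K$-smooth. The impossibility results hold in the linear model, with $d$ private budgets per advertiser and one option per advertiser.*

We write $\lambda(x)=x/(1-e^{-x})$, with $\lambda(0)=1$, and use the following elementary properties.

**FACT 1.** *On $[0,\infty)$, the function $\lambda$ is convex and $\frac12\le\lambda'\le1$. Moreover, $\max(1,x)\le\lambda(x)\le1+x$ and $\lambda(x)-x=\lambda(x)e^{-x}$.*

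## 3. THE AD ALLOCATION ALGORITHM

We first treat a *periodic* version of the problem. Each budget receives *refills* of one unit at arbitrary moments between impressions. The refills of a budget divide time into its *periods*, and the benchmark may use one unit per period. The linear model is the case of one refill after each interval. For the analysis, we close the last period of each budget with an extra refill.

Let $m(r,j)$ be the period of budget $r$ in which impression $j$ arrives. The benchmark is bounded by the following LP, in nonnegative variables.

$$
\begin{aligned}
\text{Maximize}\quad&\textstyle\sum_{j,o}w(j,o)\,x(j,o)\\
\text{for each } r,m:\quad&\textstyle\sum_{j:\,m(r,j)=m}\sum_o a(j,o,r)\,x(j,o)\le1\\
\text{for each } j:\quad&\textstyle\sum_o x(j,o)\le1
\end{aligned}
$$

Its dual, also in nonnegative variables, is

$$
\begin{aligned}
\text{Minimize}\quad&\textstyle\sum_{r,m}\beta(r,m)+\sum_j z(j)\\
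\text{for each } j,o:\quad&\textstyle z(j)+\sum_r a(j,o,r)\,\beta(r,m(r,j))\ge w(j,o).
\end{aligned}
$$

### 3.1 The Smooth-Stack Algorithm

The algorithm has two parameters, a depth $H>0$ and an accuracy $\varepsilon\in(0,1]$. Set

$$\kappa=\frac{\varepsilon}{d},\qquad \eta=\frac{\ln(1+14d/\varepsilon^2)}{H},\qquad\text{so that}\quad \kappa\,(e^{\eta H}-1)=\frac{14}{\varepsilon}.\tag{1}$$

For an assigned impression $j$, let $w_j$ be the weight of its chosen option. Each budget $r$ keeps a list $S(r)$ of impressions, initially empty. Every entry has a counter $u(j,r)$. The *price* of $r$ is

$$p(r)=\kappa\eta\sum_{j\in S(r)}w_j\,e^{\eta u(j,r)}.$$

> **Algorithm 1: Smooth-Stack**
>
> *When impression $j$ arrives:*
>
> 1. Find the option $o$ that maximizes $w(j,o)-\sum_r a(j,o,r)p(r)$. If no option has a positive value, set $z(j)=0$ and leave $j$ unassigned.
> 2. Otherwise assign $j$ to $o$, and let $z(j)$ be this value. For each $r$ with $a(j,o,r)>0$, append $j$ to $S(r)$ with counter $0$, and then add $a(j,o,r)$ to every counter in $S(r)$.
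> 3. Mark as *discarded* every impression that has a counter greater than $H$.
>
> *When a refill ends period $m$ of budget $r$:*
>
> 4. Set $\beta(r,m)=p(r)$.
> 5. Delete from $S(r)$ every entry whose counter is at most $1$ or greater than $H$. Subtract $1$ from the remaining counters.

Marking an impression does not alter any list. Entries are deleted only in Step 5. An assigned impression that is never marked is *retained*.

**Interpretation of the Algorithm.** The counter $u(j,r)$ is the total size assigned to $r$ from impression $j$ onwards, minus the refills received since then. Thus $S(r)$ behaves like a stack. Assignments push old entries deeper, and refills remove entries from the top. An entry that leaves at the top is covered by the schedule, while an entry that sinks below depth $H$ is given up.

All counters in a list move together, and deletions occur only at its two ends. So a price can be maintained with a constant amortized number of arithmetic operations per update.

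### 3.2 Analysis of the Smooth-Stack Algorithm

Let $W$ be the total weight assigned and $D$ the total weight discarded. This section proves the following theorem.

**THEOREM 3.1.** *In the periodic problem, suppose that all sizes are at most $s$, where $\eta s\le1$. Then $D\le\frac{2\varepsilon}{7}W$, and $(\beta,z)$ is a feasible dual solution of value at most*

$$\big(\lambda(\eta)(1+3\eta s)+5\varepsilon\eta\big)\,(W-D).$$

We first check that the retained impressions are delivered smoothly.

**LEMMA 3.1.** *In any stretch of the execution that contains $n$ refills of budget $r$, the retained impressions use at most $H+n$ of $r$.*

PROOF. We use induction on the length of the stretch. Let $j$ be the first retained impression in it that uses $r$. If there is none, there is nothing to prove. The counter $u(j,r)$ never exceeds $H$.

If $j$ is still in $S(r)$ at the end of the stretch, then the total size assigned from $j$ onwards is at most $H+n$.

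Otherwise $j$ was deleted at some refill, with counter at most $1$. The size assigned from $j$ up to this refill is then at most the number of refills over the same span, this one included. Apply the induction hypothesis to the rest of the stretch. □

Define the potential

$$\Phi=\kappa\sum_r\sum_{j\in S(r)}w_j\,\big(e^{\eta u(j,r)}-1\big).$$

It starts at $0$ and is never negative. It rises at assignments and falls at refills. Let $R$ be its total decrease over all refills. For an assigned impression let $c_j=w_j-z(j)$ be its cost at the prices it faced, and let $C=\sum_jc_j$. Then $0\le C\le W$.

**LEMMA 3.2.** *If all sizes are at most $s\le1/\eta$, then $R\le(1+\eta s)(C+\eta sW)\le4W$.*

PROOF. Suppose that $j$ is assigned with size $a>0$ on a budget of price $p$. We use $e^x-1\le x(1+x)$ for $x\in[0,1]$. This budget's part of $\Phi$ rises by

$$(e^{\eta a}-1)\Big(\frac p\eta+\kappa w_j\Big)\le(1+\eta s)(ap+\kappa\eta s\,w_j).$$

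At most $d$ budgets are charged, and $d\kappa\le1$. So $\Phi$ rises by at most $(1+\eta s)(c_j+\eta s\,w_j)$. The total decrease of $\Phi$ is at most its total increase. □

The next lemma shows that the decrease of $\Phi$ pays for both the beta variables and the discarded weight. We abbreviate $\lambda=\lambda(\eta)$.

**LEMMA 3.3.** *We have $\frac{14}{\varepsilon}D\le R$, and*

$$\sum_{r,m}\beta(r,m)\le\lambda R+\varepsilon\eta W-\frac{14}{\varepsilon}\lambda e^{-\eta}D.$$

PROOF. Consider an entry with weight $w$ and counter $u$ at a refill. It contributes $\pi=\kappa\eta we^{\eta u}$ to the beta variable set in Step 4. Let $\phi$ be the decrease of its term of $\Phi$ in Step 5.

If the entry stays, then $\phi=\kappa we^{\eta u}(1-e^{-\eta})$, and hence $\pi=\lambda\phi$.

If the entry is deleted, then $\phi=\kappa w(e^{\eta u}-1)$. By Fact 1,

$$\pi=\eta\phi+\kappa\eta w=\lambda\phi+\kappa\eta w-\lambda e^{-\eta}\phi.$$

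Each impression has at most $d$ entries, and each entry is deleted at most once. So the terms $\kappa\eta w$ sum to at most $\varepsilon\eta W$.

Every discarded impression has an entry that is deleted with $u>H$. By (1), that entry has $\phi\ge14w/\varepsilon$. Summing over all entries and all refills gives both claims. □

PROOF. (Theorem 3.1) Prices do not fall within a period, so $\beta(r,m(r,j))$ is at least the price of $r$ seen by $j$. Steps 1 and 2 therefore make the dual solution feasible. Lemmas 3.2 and 3.3 give $D\le\frac{2\varepsilon}7W$.

Since $\sum_jz(j)=W-C$, the same lemmas bound the dual value by

$$W-C+\lambda(1+\eta s)(C+\eta sW)+\varepsilon\eta W-\tfrac{14}{\varepsilon}\lambda e^{-\eta}D.$$

The coefficient of $C$ is nonnegative, so we may replace $C$ by $W$. Also $(1+\eta s)^2\le1+3\eta s$. Thus the dual value is at most

$$\mu W-\tfrac{14}{\varepsilon}\lambda e^{-\eta}D,\qquad\text{where }\ \mu=\lambda(1+3\eta s)+\varepsilon\eta\le5\lambda.\tag{2}$$

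If $\eta\le1$, then $14e^{-\eta}/\varepsilon\ge14/e>5$, and (2) is at most $\mu(W-D)$.

If $\eta>1$, then $\mu\le5(1+\eta)\le10\eta$. The bound on $D$ gives $W\le(1+\frac{2\varepsilon}5)(W-D)$. Hence (2) is at most $\mu W\le(\mu+4\varepsilon\eta)(W-D)$. □

In the linear model we take $H=K$. The retained allocation is then $K$-smooth by Lemma 3.1, so $\mathrm{ALG}\ge W-D$. Options with a size above $1$ can be ignored, since the benchmark cannot use them. Taking $s=1$, we see that a head start of $O(\varepsilon^{-1}\log(2d/\varepsilon))$ gives the ratio $1-\varepsilon$ while discarding at most an $\varepsilon$ fraction of the assigned weight.

### 3.3 Arbitrary Delivery Curves

A general curve has no natural periods. We create them by splitting each budget into lanes that are refilled in rotation.

**THEOREM 3.2.** *Let $\varepsilon\in(0,1]$ and $\eta=(1+\varepsilon)\ln(1+14d/\varepsilon^2)/K$. Consider arbitrary curves with head start $K$, and sizes at most $s\le\varepsilon/(4\eta)$. There is a deterministic online algorithm that retains a $K$-smooth allocation, discards at most a $2\varepsilon/7$ fraction of the weight it assigns, and satisfies*

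$$\mathrm{OPT}\le\Big(\lambda(\eta)\Big(1+\frac{12\eta s}{\varepsilon}\Big)+5\varepsilon\eta\Big)\,\mathrm{ALG}.$$

PROOF. Let $c=\lceil2/\varepsilon\rceil+1\le4/\varepsilon$ and $H=K/(1+\varepsilon)$. Replace each budget $r$ by $c+1$ periodic budgets, called its *lanes*. An option with size $a$ on $r$ now has size $ca$ on one lane of the algorithm's choice. It still charges at most $d$ budgets.

Let $f(k)=\lfloor c(N(r,k)-N(r,1))\rfloor$. At the start of interval $k\ge2$, perform the refills numbered $f(k-1)+1,\dots,f(k)$, where refill $m$ goes to lane $m\bmod(c+1)$. Run Algorithm 1 with depth $H$. In Step 1 it simply uses the cheapest lane of each budget. Theorem 3.1 applies with size bound $4s/\varepsilon$.

*Smoothness.* Since $\varepsilon(c-1)\ge2$, we have $(c+1)H\le(c-1)K\le cK-1$. Apply Lemma 3.1 to each lane. The retained use of $r$ in intervals $k,\dots,l$ is at most

$$\frac{(c+1)H+f(l)-f(k)}{c}\le K+N(r,l)-N(r,k).$$

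*Value.* It remains to show that OPT is at most the dual value. Number each lane period of $r$ by the refill that ends it, continuing the numbering through the $c+1$ closing refills. Let $\beta(r,m)$ be its beta variable. The periods in progress during interval $k$ are $f(k)+1,\dots,f(k)+c+1$. For an impression $j$ in interval $k$, let $\bar\beta(r,j)$ be the smallest of their beta variables.

Fix a $1$-smooth allocation, in which $j$ has weight $w^*_j$ and sizes $a^*(j,r)$. By Step 1,

$$w_j^*\le z(j)+\sum_r c\,a^*(j,r)\,\bar\beta(r,j).$$

So it suffices to prove, for each $r$, that

$$\sum_j c\,a^*(j,r)\,\bar\beta(r,j)\le\sum_m\beta(r,m).\tag{3}$$

Fix $y\ge0$, and split $\{m:\beta(r,m)>y\}$ into maximal blocks of consecutive integers. If $\bar\beta(r,j)>y$, then all $c+1$ periods of $j$ lie in one block. Consider the impressions that belong to a given block in this way, and let $k$ and $l$ be their first and last intervals. The block has length at least

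$$f(l)-f(k)+c+1\ge c\,\big(1+N(r,l)-N(r,k)\big).$$

By $1$-smoothness, this is at least the sum of $c\,a^*(j,r)$ over these impressions. Summing over the blocks and integrating over $y$ gives (3). □

**COROLLARY 3.1.** *If $K\ge8\ln(1+14d)$, then for arbitrary curves and arbitrary sizes a deterministic algorithm achieves*

$$\mathrm{OPT}\le\Big(1+\frac{42\ln(1+14d)}{K}\Big)\,\mathrm{ALG}.$$

PROOF. Ignore options with a size above $1$, and apply Theorem 3.2 with $\varepsilon=s=1$. Then $\eta\le1/4$, and $(1+\eta)(1+12\eta)+5\eta\le1+21\eta$. □

## 4. LOWER BOUNDS

### 4.1 From Martingales to Hard Instances

Both lower bounds come from a random *price process* on $d$ budgets. It has a fixed number of rounds, grouped into $t$ intervals.

Before round $j$ there is a nonnegative price vector $P_j$. The initial vector has total $1$, and $P_{\rm end}$ denotes the final vector. We write $P(B)$ for the total price of a set $B$.

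In round $j$ the process announces sets $B(j,o)\subseteq[d]$, one for each $o\in\mathbb Z_L$, and a bonus $\theta_j\ge0$. It then reveals an index $o_j$ and updates the prices. We require two properties.

- **(P1)** Given the history up to and including the announcement of round $j$, the expectation of $P_{\rm end}$ is $P_j$.
- **(P2)** Within each interval, the sets $B(j,o_j)$ are disjoint.

Put $w(j,o)=P_j(B(j,o))+\theta_j$, and define

$$A=\sum_j\mathbb E\,P_j(B(j,o_j)),\qquad U=\sum_j\mathbb E\,\theta_j,\qquad V=\sum_{j,o}\mathbb E\big(P_{\rm end}(B(j,o))-w(j,o)\big)^+ .$$

The term $V$ bounds what an algorithm can gain by disposing of impressions in hindsight.

**LEMMA 4.1.** *For every price process satisfying (P1) and (P2),*

$$\rho(d,K)\le\frac{K+t-1+U+V}{A+U}.$$

PROOF. Fix any positive integer $\sigma$. There are $L$ advertisers, indexed by $\mathbb Z_L$, and each has its own copy of the $d$ budgets in the linear model.

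Round $j$ brings $\sigma$ impressions of each class $g\in\mathbb Z_L$. Assigning an impression of class $g$ to advertiser $i$ uses the index $o=g+i$. The assignment has weight $w(j,o)/\sigma$, and size $1/\sigma$ on each of $i$'s budgets in $B(j,o)$. Thus the sizes can be made arbitrarily small.

Offline, give class $o_j-i$ to advertiser $i$. By (P2) this allocation is $1$-smooth, so $\mathbb E[\mathrm{OPT}]\ge L(A+U)$.

Now fix an online algorithm. Let $x(j,o)$ be the fraction of the impressions of round $j$ that it assigns with index $o$. Let $y(j,o)\le x(j,o)$ be the fraction that it finally keeps. Averaging the last capacity constraint over the advertisers gives

$$\sum_{j,o:\ r\in B(j,o)}y(j,o)\le K+t-1\qquad\text{for each }r.$$

Write $X(j,o)=P_{\rm end}(B(j,o))$. Since $0\le y\le x\le1$, we have

$$\frac{\mathrm{ALG}}L=\sum_{j,o}yX+\sum_{j,o}y\,(w-X)\le(K+t-1)P_{\rm end}([d])+\sum_{j,o}x\,(w-X)+\sum_{j,o}(X-w)^+ .$$

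By (P1), the first term has expectation $K+t-1$. The values $x(j,\cdot)$ are chosen before $o_j$ is revealed, and they sum to at most $1$. So, again by (P1), the second term has expectation at most $U$. The third has expectation $V$. □

### 4.2 The Sharp Bound

**THEOREM 4.1.** *If $d\to\infty$ and $K\ge1$ satisfies $\ln K\le d^{o(1)}$, then*

$$1/\rho(d,K)\ge\lambda\Big((1-o(1))\frac{\ln d}{K}\Big).$$

Throughout this subsection, set

$$\ell=\ln d,\qquad L=\lceil\ell^3\rceil,\qquad \tau=\frac1{2L^3\ln(K^2d)},\qquad I=\ln(\tau d),\qquad \eta=\frac{I-I^{4/5}}K.$$

The assumption on $K$ gives $I=(1-o(1))\ell$, and hence $\eta=(1-o(1))\ell/K$.

**The Process.** There are three further parameters, chosen later: a factor $M\in(1,\infty]$, the number of intervals $t\le K^2$, and an integer $n\le2L\ell$. Let

$$\gamma=1+\frac{1-1/M}{L-1}.$$

All prices start at $1/d$. At the start of each interval, all budgets become *active*. The interval has $n$ splitting rounds, followed by one closing round.

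- In a *splitting round*, each active budget joins one of the $L$ sets, uniformly and independently. The index $o_j$ is then drawn uniformly. The budgets in $B(j,o_j)$ *leave*: they become inactive, and their prices are divided by $M$. The prices of the other active budgets are multiplied by $\gamma$.
- In the *closing round*, all $L$ sets equal the set of active budgets, and no price changes.

There is one exception. A price that exceeds $\tau$ is *frozen* and never changes again, although its budget continues to take part in the rounds. Hence all prices are at most $2\tau$.

The bonus in every round is

$$\theta_j=\frac4L\max_oP_j(B(j,o))+\frac1{L^2}.$$

Property (P1) holds because $\frac1{LM}+(1-\frac1L)\gamma=1$. Property (P2) holds because the sets $B(j,o_j)$ of an interval partition $[d]$.

We first show that the bonuses and the hindsight gain are negligible.

**LEMMA 4.2.** *We have $U=o(t)$ and $V=o(1)$.*

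PROOF. Consider a splitting round, and let $T=P_j([d])$. Given the past, the expectation of $\sum_oP_j(B(j,o))^2$ is at most $T^2/L+2\tau T$. Since $\mathbb E\,T=1$, Jensen's inequality gives

$$\mathbb E\max_oP_j(B(j,o))\le L^{-1/2}+\sqrt{2\tau}\le2L^{-1/2}.$$

So $\mathbb E\,\theta_j\le9L^{-3/2}$. In a closing round, $\mathbb E\,\theta_j\le5/L$. Therefore

$$U\le t\,(18\ell L^{-1/2}+5/L)=o(t).$$

Next fix $B=B(j,o)$, and condition on the history through the end of round $j$. Given all later indices, the budgets evolve independently, with laws that do not depend on those indices. Thus $X=P_{\rm end}(B)$ is a sum of independent variables in $[0,2\tau]$. Its mean is at most $\gamma P_j(B)$.

Put $\xi=1/(2\tau L)$. We have $e^x\le1+(1+1/L)x$ on $[0,1/L]$, and $(1+1/L)\gamma\le1+4/L$. It follows that

$$\mathbb E\,e^{\xi X}\le e^{\xi(1+4/L)P_j(B)}\le e^{\xi(w(j,o)-1/L^2)}.$$

Since $x^+\le e^{\xi x}/\xi$, we obtain

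$$\mathbb E\,(X-w(j,o))^+\le\frac{e^{-\xi/L^2}}{\xi}\le\frac1{K^2d}.$$

There are $t(n+1)L\le K^2\ell^{O(1)}$ pairs $(j,o)$, so $V=o(1)$. □

The next lemma shows how long the benchmark keeps its advantage before freezing takes effect.

**LEMMA 4.3.** *Suppose that $\eta<\frac12\ln\ell$. Take*

$$M=e^\eta,\qquad J=e^\eta-1-\eta,\qquad t=\lfloor\eta K/J\rfloor,\qquad n=L\lceil\ell\rceil.$$

*Then $t\to\infty$, $t\le K^2$, and $A\ge t+(1-o(1))(M-1)t$.*

PROOF. We have $\eta K=(1-o(1))\ell$ and $\eta^2/2\le J\le\sqrt\ell$. This gives the two claims about $t$.

Fix a budget and an interval. The budget belongs to exactly one set $B(j,o_j)$ in that interval. If it leaves while unfrozen, its price before round $j$ is $M$ times its price at the end of the interval. Otherwise the two prices are equal.

Let $\mathbb Q$ be the law under which this budget, when active, leaves in each splitting round with probability $q=1/(LM)$ instead of $1/L$. The likelihood ratio $Z$ of $\mathbb Q$ with respect to the true law is multiplied by $1/M$ when the budget leaves, and by $\gamma$ when it stays. Thus the price equals $Z/d$ until it is frozen, which happens when $\ln Z$ first exceeds $I$. Summing over the $d$ budgets gives

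$$A=t+(M-1)\sum_{k=1}^t\mathbb Q(\text{the budget leaves in interval $k$ while unfrozen}).$$

Under $\mathbb Q$, the budget fails to leave in a given interval with probability $(1-q)^n\le e^{-\sqrt\ell}$. It remains to show that $\mathbb Q(\max\ln Z>I)=o(1)$.

Under $\mathbb Q$, each splitting round in which the budget is active adds to $\ln Z$ an increment with mean

$$\nu=-q\eta+(1-q)\ln\gamma.$$

This mean is nonnegative, since it is a relative entropy. The increment has variance at most $q(\eta+\ln\gamma)^2\le4q\eta^2$.

We now use $\ln\gamma\le\gamma-1$, the identity $(1-q)(\gamma-1)=\gamma q(M-1)$, and the bound $J=\int_1^M\frac{x-1}x\,dx\ge\frac{(M-1)^2}{2M}$. They give

$$\frac\nu q\le\gamma(M-1)-\eta=J+\frac{(M-1)^2}{M(L-1)}\le J\Big(1+\frac2{L-1}\Big).$$

Decompose $\ln Z$ into a nondecreasing drift and a martingale.

The number of active splitting rounds is dominated by a sum of $t$ independent geometric variables, each with mean $1/q$ and variance at most $1/q^2$. So the total drift is dominated by a variable with mean at most $I-I^{4/5}+o(1)$ and variance $O(tJ^2)=O(\ell^{3/2})$.

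The martingale has total variance at most $4t\eta^2\le8tJ=O(\ell)$. Chebyshev's inequality and Doob's maximal inequality now give

$$\mathbb Q(\max\ln Z>I)=O(\ell^{3/2}/\ell^{8/5})=o(1).\qquad\square$$

PROOF. (Theorem 4.1) By convexity, $1+(1-\delta)(\lambda(\eta)-1)\ge\lambda((1-\delta)\eta)$ for $\delta\in[0,1]$. So it suffices to prove

$$1/\rho-1\ge(1-o(1))\,(\lambda(\eta)-1).\tag{4}$$

*Case 1: $\eta\ge\frac12\ln\ell$.* Take $t=1$, $M=\infty$ and $n=\lfloor(L-1)I\rfloor$. No price is frozen, because $\gamma^n\le e^I$. The active budgets carry all of the price, so each splitting round contributes $1/L$ to $A$. Thus $A\ge(1-o(1))\ell$.

Lemmas 4.1 and 4.2 give $1/\rho\ge(1-o(1))\eta$. This implies (4), since $\eta\to\infty$ and $\lambda(\eta)-1\le\eta$.

*Case 2: $\eta<\frac12\ln\ell$.* Use the parameters of Lemma 4.3. Lemmas 4.1–4.3 give

$$\frac1\rho-1\ge\frac{(1-o(1))(M-1)t-K-o(1)}{K+t+o(t)}.$$

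Here $K=(1+o(1))\,tJ/\eta$ and $(M-1)t\ge Jt\to\infty$. Also $J/\eta\le(M-1)/2$, by convexity of the exponential. So the error terms in the numerator are of lower order, and

$$\frac1\rho-1\ge(1-o(1))\,\frac{M-1-J/\eta}{1+J/\eta}.$$

Since $1+J/\eta=(e^\eta-1)/\eta$, the last fraction equals $\lambda(\eta)-1$. □

### 4.3 A Bound for All Parameters

**THEOREM 4.2.** *For all $d\ge2$ and $K\ge1$, with $h=\lfloor\log_2d\rfloor$,*

$$1/\rho(d,K)\ge1+\frac{h}{512K+64h}.$$

PROOF. Let $n$ be the smallest even integer that is at least $16K/h$. Put $\delta=1/(2n)$, $t=hn^2/2$ and $L=2$. Every round has bonus $1$.

Place $2^h$ budgets at the leaves of a complete binary tree, and give any other budgets price $0$. The state is a node $v$ and a number $x$, initially the root and $1/2$. A total price of $x$ is spread evenly over the leaves below the left child of $v$. The remaining $1-x$ is spread evenly over the leaves below the right child.

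Each interval has two rounds. The first announces these two halves. Then $o_j$ is drawn uniformly, and price $\delta$ moves from the half $B(j,o_j)$ to the other half. The second round announces the other half as both of its sets.

If $x$ is now $0$ or $1$, move $v$ to the child that holds all the price and reset $x=1/2$. This does not change the prices. Once $v$ is a leaf, the prices stay fixed, and the two rounds announce $\{v\}$ and $\emptyset$ respectively.

Properties (P1) and (P2) hold. We have $U=2t$, and $V=0$ because the total price is always $1$. An interval contributes $1+\delta$ to $A$ if it starts at an internal node, and $1$ otherwise.

Consider the quantity

$$n^2\cdot\mathrm{depth}(v)+\Big(\frac{x-1/2}{\delta}\Big)^2.$$

It starts at $0$, grows by at most $1$ per interval in expectation, and equals $hn^2$ at a leaf. By Markov's inequality, a leaf is reached with probability at most $t/(hn^2)=1/2$. Hence $A\ge t+\delta t/2=t+hn/8$.

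Since $K\le hn/16$, Lemma 4.1 gives

$$\frac1\rho\ge\frac{3t+hn/8}{3t+hn/16}\ge1+\frac1{32n}.$$

The theorem follows from $n\le16K/h+2$. □

We can now combine the bounds.

PROOF. (Theorem 2.1) Letting $s\to0$ in Theorem 3.2 gives, for every $\varepsilon\in(0,1]$,

$$1/\rho\le\lambda(\eta)+5\varepsilon\eta\le\lambda\big((1+10\varepsilon)\eta\big),\qquad\eta=\frac{(1+\varepsilon)\ln(1+14d/\varepsilon^2)}K.\tag{5}$$

For (b), take $\varepsilon=1/\ln d$ in (5). This gives $1/\rho\le\lambda\big((1+o(1))\frac{\ln d}{K}\big)$, and Theorem 4.1 gives the reverse bound.

For (a), take $\varepsilon=1$ in (5). This gives $1/\rho-1=O(\frac{\ln d}K)$. For the reverse bound there are three cases.

- If $K\ge h$, it follows from Theorem 4.2.
- If $K<h$ and $d$ exceeds a suitable absolute constant, it follows from Theorem 4.1 and $\lambda(x)\ge1+x/2$.
- In the remaining case both $d$ and $K$ are bounded, and Theorem 4.2 again suffices. □

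## 5. REFERENCES

[1] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[2] A. Bhalgat, J. Feldman, and V. Mirrokni. Online allocation of display ads with smooth delivery. In *KDD*, 2012.

[3] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[4] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

[6] R. L. Cruz. A calculus for network delay, Part I: Network elements in isolation. *IEEE Transactions on Information Theory*, 1991.

[7] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.

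[8] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. The online submodular assignment problem. In *FOCS*, 2024.

[9] S. Kang and R. Udwani. The power of flexible budgets in Adwords. arXiv:2610.02479, 2026.

[10] N. Kell and D. Panigrahi. Online budgeted allocation with general budgets. In *ACM EC*, 2016.

[11] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

[12] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized on-line matching. In *FOCS*, 2005.

[13] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In *IEEE CDC*, 2010.

[14] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.

[15] T. Tröbst and R. Udwani. Almost tight bounds for online hypergraph matching. *Operations Research Letters*, 2024.
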